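# UNIVERSAL DC-CONSTRAINTS OVER SYMMETRIC CONES VIA THE BORSUK–ULAM THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feasible sets of the problem

$$\inf\{g_1(x)-g_2(x):\quad h_1(x)-h_2(x)\notin K\},\qquad x\in\mathbb R^n,$$

where $K$ is a finite-dimensional convex cone, $h_1,h_2$ are $K$-convex, and $h_2$ depends on $x$ through $s$ linear forms. Let $d$ be the dimension of the set of extreme rays of the dual cone. For a class of cones containing all finite products of symmetric, proper polyhedral, $p$-norm, exponential and power cones, we prove that every open subset of $\mathbb R^n$ is such a feasible set, without auxiliary variables, if and only if $s+d\ge n$. In particular, every closed subset of $\mathbb R^n$ is the set where a real matrix-convex mapping of order $n+1$ is positive semidefinite, while one explicit closed set cannot be obtained with any finite number of blocks of order $n$. For describing bounded smooth domains by finite unions of feasible sets, the exact condition is $s+d\ge n-1$.

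2020 *Mathematics Subject Classification.* 90C26, 90C22, 52A20, 49N15.

*Key words and phrases.* DC-optimization, cone-convex mapping, symmetric cone, rank of nonconvexity, Sierpiński carpet.

## 1. Introduction

Differences of convex functions describe a very large family of constraints. For every nonempty closed set $A\subset\mathbb R^n$, the function $|x|^2-\operatorname{dist}(x,A)^2$ is convex (Asplund [1]). Hence every open set is the feasible set of a problem

$$(\mathcal P)\qquad \inf\{g_1(x)-g_2(x):\quad h_1(x)-h_2(x)<0\}$$

with convex data. This universality was developed by Thach [13]. It is only useful for computation when the nonconvex part is small. Thach and Konno [14] and Konno, Thach and Tuy [6] therefore studied descriptions in which that part involves few variables.

Laghdir, Benkenza and Najeh [8] extended the duality theory of Lemaire and Volle [9] for $(\mathcal P)$ to the problem

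$$(\mathcal Q)\qquad \alpha:=\inf\{g_1(x)-g_2(x):\quad h_1(x)-h_2(x)\notin K\},$$

where $h_1,h_2$ are convex with respect to a cone $K$. In their dual problem the constraint contributes two minimization variables: a slope $p^*$, which linearizes $h_2$, and a multiplier $y^*$ in the dual cone. They single out the case $h_2\equiv0$, in which $p^*$ disappears [8, Corollary 4.3].

This suggests the question treated here. *Can the ordering cone take over the role of $h_2$, and how large must it be to do so?*

Suppose that $h_2$ depends on $s$ linear forms, and that the extreme rays of the dual cone form a set of dimension $d(K)$. For symmetric cones, and more generally for the admissible cones defined in Section 2, we show that the constraints of $(\mathcal Q)$ describe all open subsets of $\mathbb R^n$ exactly when

$$s+d(K)\ge n .$$

So dimensions of $p^*$ and of $y^*$ can be exchanged one for one, but their total cannot be reduced. Since $d(K)$ is the maximum over the factors of $K$, many small cones cannot replace one large cone.

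For Lorentz and semidefinite cones, sufficiency follows quickly from Asplund's observation, and the main content is necessity. The closest lower bounds we know concern convex sets and affine mappings. Kummer [7] bounds the order of linear matrix inequalities describing a ball. Fawzi [5], Averkov [2] and Saunderson [12] show that certain convex cones have no extended formulation over products of small cones. For nonconvex sets, Lubin, Vielma and Zadik [10] give obstructions to mixed-integer convex formulations. Our setting differs from these: the mappings are arbitrary cone-convex mappings, with no smoothness or algebraicity, and no auxiliary variables are allowed.

Counting parameters does not prove necessity (see Remark 4.1). Our test set is a union of balls that accumulate on a Sierpiński carpet. Baire's theorem gives a piece of the carpet that $h_1-h_2$ sends into a single stratum of $K$. Through each nearby feasible point, the Borsuk–Ulam theorem gives a chord whose ends are sent into a common face of $K$. Convexity then keeps the image of the whole chord in the span of that face, and this contradicts feasibility.

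## 2. Notations and definitions

Let $Y$ be a finite-dimensional Euclidean space, identified with its dual. A cone $K\subset Y$ is *proper* if it is closed, convex and pointed and has nonempty interior. Its dual cone is

$$K^*:=\{y^*\in Y:\ \langle y^*,k\rangle\ge0\quad\forall k\in K\}.$$

A *face* of $K$ is a convex subcone $\Phi\ni 0$ such that $k,k'\in K$ and $k+k'\in\Phi$ imply $k,k'\in\Phi$. Every face satisfies $\Phi=K\cap\operatorname{span}\Phi$. A point $k\in K$ lies in the relative interior of the smallest face containing it, and the span of that face is

$$L(k):=\{v\in Y:\ k\pm tv\in K\ \text{for some }t>0\}.$$

A mapping $h:\mathbb R^n\to Y\cup\{+\infty\}$ is *$K$-convex* if its epigraph $\{(x,y):h(x)\in Y,\ y-h(x)\in K\}$ is convex. When $K$ is proper, $h$ is continuous on the interior of its domain, because $K^*$ spans $Y$ and $y^*\circ h$ is convex there for each $y^*\in K^*$. When $K$ is a positive semidefinite cone, $h$ is called *matrix-convex*.

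A set or mapping is *tame* if it is definable in a fixed o-minimal expansion of the real field. The reader may read "semialgebraic". By Wilkie's theorem [15] the expansion may be chosen to contain the exponential function, and we do so. We use the following standard facts [3, Chapters 1, 3, 4 and 7].

- **(T1)** Sets and mappings defined from tame ones by first-order formulas are tame.
- **(T2)** A tame set has a finite partition into cells, compatible with finitely many given tame subsets, such that finitely many given tame mappings are continuous on each cell. A cell of dimension $j$ is homeomorphic to $\mathbb R^j$.
- **(T3)** A tame function on $Y$ is of class $C^2$ on a dense open tame set.
- **(T4)** Dimension is preserved by closure and is not increased by tame mappings. If a tame $C^1$ mapping on an open set has rank less than $j$ everywhere, then its image has dimension less than $j$.

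Let $K$ be a tame proper cone, let $e_0\in\operatorname{int}K$, and let $B:=\{y^*\in K^*:\langle y^*,e_0\rangle=1\}$, a compact base of $K^*$. Identifying subspaces with their orthogonal projectors, we set

$$d(K):=\dim\operatorname{ext}B,\qquad f(K):=\dim\{L(k):k\in K\}.$$

Thus $d(K)$ counts the parameters of the extreme rays of $K^*$, and $f(K)$ counts those of the faces of $K$. Both are at most $\dim Y-2$ when $\dim Y\ge2$. Moreover

$$d(K_1\times\dots\times K_l)=\max_i d(K_i).\tag{2.1}$$

For $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, let $S^r_+(\mathbb F)$ be the cone of positive semidefinite Hermitian matrices of order $r$. It is self-dual and its extreme rays form a projective space, so

$$d(S^r_+(\mathbb F))=(r-1)\dim_{\mathbb R}\mathbb F .$$

We call a cone *admissible* if it is a finite product of tame proper cones, each of which either is some $S^r_+(\mathbb F)$ or satisfies $f=d$. The equality $f=d$ holds in the following cases.

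| Cone | $f=d$ |
|---|---|
| proper polyhedral cone | $0$ |
| nonpolyhedral tame proper cone in $\mathbb R^3$, such as the exponential and power cones | $1$ |
| Lorentz cone or $p$-norm cone in $\mathbb R^m$, with $m\ge3$ and $1<p<\infty$ | $m-2$ |
| exceptional symmetric cone of dimension $27$ | $16$ |

In the last case the nontrivial faces correspond to the idempotents of ranks one and two, which form two copies of the octonionic projective plane. By the classification in [4], every symmetric cone is admissible, up to linear isomorphism.

We now define the test set. The cube $[0,1]^n$ is *kept*. Each kept cube is divided into $3^n$ equal closed cubes. The interior of the central one is its *hole*, and the other $3^n-1$ cubes are kept. Removing all holes from $[0,1]^n$ leaves the compact *Sierpiński carpet* $F_n$. The construction gives the following properties.

- **(S1)** Each point of $F_n$ lies in arbitrarily small kept cubes.
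- **(S2)** The boundaries of the kept cubes and of the holes lie in $F_n$.
- **(S3)** If $C$ is a kept cube, each point of $C\setminus F_n$ lies in the hole of a kept cube $C'\subset C$.

In each hole we place the concentric open ball whose radius is a quarter of the side of the hole. We denote the union of these balls by $\Omega_n$.

## 3. Primal problem and preliminary result

Let $K$ be a proper cone, and let $n\ge1$ and $s\ge0$ be integers. We consider $(\mathcal Q)$ with a $K$-convex mapping $h_1:\mathbb R^n\to Y$ and with

$$h_2=H\circ P,$$

where $P:\mathbb R^n\to\mathbb R^s$ is linear and $H:\mathbb R^s\to Y\cup\{+\infty\}$ is $K$-convex with closed epigraph. The feasible set is

$$U=\{x\in\mathbb R^n:\ h_1(x)-h_2(x)\notin K\},$$

where points with $h_2(x)=+\infty$ are feasible. We call such a set *$(K,s)$-describable*.

A describable set is open, since it is the inverse image of the complement of the epigraph of $H$ under $x\mapsto(Px,h_1(x))$. Describability is preserved by affine changes of variables and by restriction to affine subspaces. The $(K,0)$-describable sets are those obtained with $h_2\equiv0$.

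The number $s+d(K)$ has a direct meaning for the dual problem of [8]. Suppose that $K$ is tame and $H$ is finite. A vector lies outside $K$ exactly when some $y^*\in\operatorname{ext}B$ is negative on it, and $y^*\circ H$ equals its biconjugate. Therefore

$$U=\bigcup_{y^*\in\operatorname{ext}B}\ \bigcup_{p^*\in\mathbb R^s}\{x:\ (y^*\circ h_1)(x)-\langle p^*,Px\rangle+(y^*\circ H)^*(p^*)<0\}.\tag{3.1}$$

So $(\mathcal Q)$ splits into problems with convex feasible sets, indexed by a parameter $(p^*,y^*)$ of dimension $s+d(K)$.

Our topological tool is the following classical result, see [11].

**Theorem 3.1** (Borsuk–Ulam). *For every $m\ge0$ and every continuous mapping $z$ from the unit sphere of $\mathbb R^{m+1}$ to $\mathbb R^m$, there is a unit vector $\theta$ with $z(\theta)=z(-\theta)$.*

## 4. The main result

We begin with the construction, which works for every tame proper cone.

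**Lemma 4.1.** *Let $K$ be a tame proper cone and let $1\le m\le\min\{n,s+d(K)\}$. There is a strictly convex function $\Psi:\mathbb R^m\to\mathbb R$, of class $C^2$ with positive definite Hessian near $0$, such that*

$$\{x\in\mathbb R^n:\ \varphi(x)<\Psi(x_1,\dots,x_m)\}$$

*is $(K,s)$-describable for every convex function $\varphi:\mathbb R^n\to\mathbb R$.*

*Proof.* Put $j:=\max\{m-s,0\}\le d(K)$. It suffices to find $e\in K$, an affine mapping $\ell:\mathbb R^j\to Y$, and a strictly convex function $\psi:\mathbb R^j\to\mathbb R$, of class $C^2$ with positive definite Hessian near $0$, such that

$$\ell(\xi)+te\in K\iff t\ge\psi(\xi).\tag{4.1}$$

Indeed, write $(x_1,\dots,x_m)=(x',x'')\in\mathbb R^{m-j}\times\mathbb R^j$. Since $m-j\le s$, we may then take

$$\Psi(x',x'')=|x'|^2+\psi(x''),\qquad h_1(x)=\ell(x'')+\varphi(x)e,\qquad h_2(x)=|x'|^2e .$$

For $j=0$, take $e=e_0$, $\ell=0$ and $\psi=0$. Now let $j\ge1$, and consider the tame sublinear function

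$$\sigma(v):=\max_{y^*\in B}\langle -y^*,v\rangle .$$

It satisfies $K=\{\sigma\le0\}$ and $\sigma(v+te_0)=\sigma(v)-t$.

By (T3), $\sigma$ is $C^2$ on a dense open tame set $G$. For $v\in G$ the maximum is attained at $-\nabla\sigma(v)$. Hence the closure of $-\nabla\sigma(G)$ has the same support function as $B$. Its convex hull is therefore $B$, and so it contains $\operatorname{ext}B$. By (T4), the Hessian of $\sigma$ has rank at least $d(K)$ at some point $v_0\in G$. Translation along $e_0$ preserves smoothness and the Hessian, so we may assume $\sigma(v_0)=0$.

Choose an injective linear mapping $\Lambda:\mathbb R^j\to Y$ on whose range this Hessian is positive definite. The vector $e_0$ lies in the kernel of the Hessian, and $\langle\nabla\sigma(v_0),e_0\rangle=-1$. After adding multiples of $e_0$ to the columns of $\Lambda$, we may thus assume $\langle\nabla\sigma(v_0),\Lambda\xi\rangle=0$ for all $\xi$. Then

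$$\sigma(tv_0+\Lambda\xi)\ge\langle\nabla\sigma(v_0),tv_0+\Lambda\xi\rangle=0\qquad(t\in\mathbb R,\ \xi\in\mathbb R^j).\tag{4.2}$$

The convex function $\gamma(\xi):=\sigma(v_0+\Lambda\xi)$ has value $0$, gradient $0$ and positive definite Hessian at $0$. So it is strictly convex on $\{\gamma<\tau\}$ for some $\tau>0$.

Set $e:=v_0+\tau e_0$ and $\ell(\xi):=\Lambda\xi-e_0$. Since $\sigma(e)=-\tau$, we have $e\in\operatorname{int}K$, and (4.1) defines a finite convex function $\psi$. For $t=\psi(\xi)$ we have $\sigma(\ell(\xi)+te)=0$, that is,

$$\sigma(tv_0+\Lambda\xi)=t\tau-1 .$$

By (4.2), $t>0$. Consequently

$$\gamma(\xi/t)=\tau-1/t.\tag{4.3}$$

On $\{t>0\}$, the mapping $(\xi,t)\mapsto(\xi/t,\tau-1/t)$ is injective and sends segments to segments. By (4.3) it sends the graph of $\psi$ into the graph of $\gamma$ over $\{\gamma<\tau\}$. The latter contains no nondegenerate segment, so $\psi$ is strictly convex.

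Finally, apply the implicit function theorem to $t\gamma(\xi/t)-t\tau+1=0$ at $(0,1/\tau)$. It shows that $\psi$ is $C^2$ near $0$, with $\nabla^2\psi(0)=\nabla^2\gamma(0)$. □

The next proof is Asplund's construction with $\Psi$ in place of the squared norm.

**Proposition 4.1.** *If $K$ is a tame proper cone and $s+d(K)\ge n$, then every open set $U\subset\mathbb R^n$ is $(K,s)$-describable.*

*Proof.* Take $\Psi$ from Lemma 4.1 with $m=n$. We need a finite convex function $\varphi$ with $U=\{\varphi<\Psi\}$. If $U=\mathbb R^n$, take $\varphi=\Psi-1$.

Otherwise, for each $x\notin U$ choose an affine function $a_x\le\Psi$ with $a_x(x)=\Psi(x)$, and put $\varphi:=\sup_{x\notin U}a_x$. Then $\varphi\le\Psi$, with equality outside $U$.

Let $p\in U$, and let $U$ contain the closed ball of radius $2\varepsilon$ about $p$. For $x\notin U$, put $w:=\varepsilon(x-p)/|x-p|$. The function $\Psi-a_x$ is convex, nonnegative and zero at $x$, so it is nonincreasing along the segment from $p$ to $x$. Its value at $p$ is therefore at least its second difference at $p,\ p+w,\ p+2w$:

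$$\Psi(p)-a_x(p)\ \ge\ \Psi(p)-2\Psi(p+w)+\Psi(p+2w).$$

By strict convexity, the right-hand side has a positive minimum over $|w|=\varepsilon$. Hence $\varphi(p)<\Psi(p)$. □

We turn to the lower bound. Its first ingredient says that three values of a $K$-convex path can confine the whole path.

**Lemma 4.2.** *Let $\omega:[0,1]\to Y$ be $K$-convex and let $\Phi$ be a face of $K$. Suppose that $\omega(0),\omega(1)\in\Phi$ and that $\omega(t_1)\in K$ for some $t_1\in(0,1)$. Then $\omega([0,1])\subset\operatorname{span}\Phi$.*

*Proof.* Put $c(t):=(1-t)\omega(0)+t\omega(1)\in\Phi$ and $D:=c-\omega$. Then $D$ takes its values in $K$, the mapping $-D$ is $K$-convex, and $D(0)=D(1)=0$. From $D(t_1)+\omega(t_1)=c(t_1)\in\Phi$ we get $D(t_1)\in\Phi$.

Given $t\in(0,1)$, write $t_1=\lambda t+(1-\lambda)t_0$ with $t_0\in\{0,1\}$ and $0<\lambda\le1$. Then $D(t_1)-\lambda D(t)\in K$. Since $\Phi$ is a face, $D(t)\in\Phi$. Hence $\omega(t)=c(t)-D(t)\in\operatorname{span}\Phi$. □

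The second ingredient counts the equations needed to put two points into a suitable face. We say that $K$ has *property* $(A_m)$ if it is a countable union of compact sets $\Sigma$, each of which satisfies the following condition.

> Every $k_0\in\Sigma$ has a neighbourhood $N$ in $Y$ such that, for each $u\in N\setminus K$, there is a continuous mapping $z:\Sigma\cap N\to\mathbb R^m$ with this property: whenever $z(k)=z(k')$, some face $\Phi$ of $K$ satisfies $k,k'\in\Phi$ and $u\notin\operatorname{span}\Phi$.

The mapping $z$ may depend on $u$. This freedom gives the sharp result for matrices, whose faces depend on about $\frac14 r^2\dim_{\mathbb R}\mathbb F$ parameters.

**Lemma 4.3.**

1) *Every tame proper cone $K$ has property $(A_{f(K)})$.*
2) *The cone $K=S^r_+(\mathbb F)$ has property $(A_{d(K)})$.*

*Proof.* 1) For $k\in K$ let

$$\rho(k):=\sup\{t\in(0,1]:\ k+v\in K\ \text{for all }v\in L(k)\text{ with }|v|\le t\}.$$

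The function $\rho$ is positive, and $\rho$ and $L$ are tame by (T1). Partition $\{L(k):k\in K\}$ into cells. Each of these has a continuous injection into $\mathbb R^{f(K)}$. By (T2), partition $K$ into cells on each of which $\rho$ and $L$ are continuous and $L$ takes its values in one of the former cells. Write each cell of $K$ as a countable union of compact sets $\Sigma$.

On such a set $\Sigma$ we have $\rho>2\varepsilon$ for some $\varepsilon>0$. There is also a continuous mapping $z:\Sigma\to\mathbb R^{f(K)}$ such that $z(k)=z(k')$ implies $L(k)=L(k')$.

Let $N$ be the open ball of radius $\varepsilon$ about $k_0\in\Sigma$. Take $u\in N\setminus K$, and $k,k'\in\Sigma\cap N$ with $z(k)=z(k')$. The face $\Phi:=K\cap L(k)$ contains $k$ and $k'$. If $u$ belonged to $\operatorname{span}\Phi=L(k)$, then $u-k\in L(k)$ and $|u-k|<2\varepsilon$ would give $u\in K$, which is false.

2) The matrices of a given rank $j$ in $K$ form a locally closed set, and hence a countable union of compact sets $\Sigma$. Let $k_0\in\Sigma$. If $j=r$, take $N=\operatorname{int}K$; there is then nothing to check.

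Let $j<r$. After a unitary change of basis, $k_0=\operatorname{diag}(A_0,0)$ with $A_0$ positive definite of order $j$. Let $N$ be the open set of Hermitian matrices

$$M=\begin{pmatrix}M_{11}&M_{12}\\ M_{12}^*&M_{22}\end{pmatrix}$$

whose block $M_{11}$, of order $j$, is positive definite. Let

$$S(M):=M_{22}-M_{12}^*M_{11}^{-1}M_{12}$$

be the Schur complement. For $j=0$ this means $N=Y$ and $S(M)=M$. For $M\in N$, we have $M\in K$ exactly when $S(M)$ is positive semidefinite, and $M$ has rank $j$ exactly when $S(M)=0$.

Given $u\in N\setminus K$, choose $w\in\mathbb F^{r-j}$ with $S(u)w\ne0$. Define

$$z(k):=-k_{11}^{-1}k_{12}w\in\mathbb F^j\qquad(k\in\Sigma\cap N).$$

Since $j\le r-1$, we may regard $z$ as a continuous mapping into $\mathbb R^{d(K)}$.

Suppose that $z(k)=z(k')$, and let $v$ be the column vector $(z(k),w)$. From $S(k)=S(k')=0$ we get $kv=k'v=0$. So $k$ and $k'$ lie in the face

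$$\Phi:=\{M\in K:\ Mv=0\}.$$

If $u\in\operatorname{span}\Phi$, then $uv=0$. The first block row of this equation gives $z(k)=-u_{11}^{-1}u_{12}w$. The second then gives $S(u)w=0$, a contradiction. □

**Proposition 4.2.** *For $i=1,\dots,l$, let $K_i$ be a proper cone with property $(A_{m_i})$, and let $U_i\subset\mathbb R^n$ be $(K_i,s_i)$-describable, where $s_i+m_i<n$. If no $U_i$ meets $F_n$, then some kept cube meets no $U_i$.*

*Proof.* We first treat one set $U$ and omit the index. We claim that every open set $W\subset(0,1)^n$ that meets $F_n$ contains a kept cube disjoint from $U$.

Since $U\cap F_n=\emptyset$, the convex domain of $h_2$ contains $F_n$, and hence $[0,1]^n$. So $h:=h_1-h_2$ is finite and continuous on $W$, and $h(F_n\cap W)\subset K$.

The space $F_n\cap W$ is locally compact, and it is covered by the countably many relatively closed sets $h^{-1}(\Sigma)$. By Baire's theorem, there are one of the sets $\Sigma$ and an open set $W'\subset W$ such that

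$$F_n\cap W'\ne\emptyset,\qquad h(F_n\cap W')\subset\Sigma .$$

Pick $x_0\in F_n\cap W'$, and let $N$ be the neighbourhood of $k_0:=h(x_0)$ given by $(A_m)$. By (S1) and continuity, there is a kept cube $C\subset W'$ with $h(C)\subset N$.

Suppose that $p\in C\cap U$. Then $u:=h(p)\in N\setminus K$. Let $z$ be the mapping associated with $u$. By (S3), $p$ lies in the hole $O$ of a kept cube $C'\subset C$.

Since $s+m<n$, the kernel of $P$ contains a subspace $E$ of dimension $m+1$. For a unit vector $\theta\in E$, let $b(\theta)$ be the point where the ray $p+\mathbb R_+\theta$ meets the boundary of $C'$. The mapping $b$ is continuous, because $p$ is an interior point of the convex body $C'$. By (S2), $h(b(\theta))\in\Sigma\cap N$. Theorem 3.1 now gives a unit vector $\theta\in E$ with

$$z\big(h(b(\theta))\big)=z\big(h(b(-\theta))\big).$$

Hence some face $\Phi$ contains both $h(b(\theta))$ and $h(b(-\theta))$, and satisfies $u\notin\operatorname{span}\Phi$.

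Consider the chord $[b(-\theta),b(\theta)]$, which passes through $p$. It is parallel to $\ker P$, so $h_2$ is constant on it and $h$ is $K$-convex on it. It also meets the boundary of $O$ at a point other than its ends. By (S2) this point is in $F_n$, so the value of $h$ there is in $K$. Lemma 4.2 gives $u=h(p)\in\operatorname{span}\Phi$. This contradiction proves the claim.

Apply the claim to $U_1$ with $W=(0,1)^n$. By (S2), the interior of the resulting kept cube meets $F_n$, so it can serve as $W$ for $U_2$. After $l$ steps we obtain a kept cube disjoint from all the $U_i$. □

**Remark 4.1.** The size of the parameter set in (3.1) does not by itself limit the describable sets. Let $\mathcal L$ be the Lorentz cone in $\mathbb R^{n+2}$, and let $(y_i)_{i\ge1}$ be a dense sequence of unit vectors of $\mathcal L$. The cone

$$K_0:=\{(t,v)\in\mathbb R\times\mathbb R^{n+2}:\ t+\langle y_i,v\rangle/i\ge0\quad\forall i\}$$

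is proper. Its dual is generated by the countable compact set consisting of $(1,0)$ and the points $(1,y_i/i)$, and so has only countably many extreme rays. Yet $K_0\cap\{t=0\}=\{0\}\times\mathcal L$. By Proposition 4.1 applied to $\mathcal L$, every open subset of $\mathbb R^n$ is $(K_0,0)$-describable. Some regularity of the cone is therefore indispensable.

The two propositions combine to give the main result.

**Theorem 4.1.** *Let $K$ be an admissible cone, for example a symmetric cone, and let $n\ge1$ and $s\ge0$. The following assertions are equivalent.*

1) *Every open subset of $\mathbb R^n$ is $(K,s)$-describable.*
2) *Some finite union of $(K,s)$-describable sets has the same closure as $\Omega_n$.*
3) *$s+d(K)\ge n$.*

*In 2), each set of the union may have its own linear mapping $P$.*

*Proof.* The implication 3) $\Rightarrow$ 1) is Proposition 4.1, and 1) $\Rightarrow$ 2) is clear.

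Let $V$ be a union as in 2), and suppose that $s+d(K)<n$. The open set $V$ does not meet $F_n$. Otherwise it would contain a kept cube by (S1), and hence a hole, whereas no hole is contained in the closure of $\Omega_n$.

A vector lies outside a product of cones exactly when one of its components lies outside the corresponding factor. So $V$ is a finite union of $(K_i,s)$-describable sets, where the $K_i$ are factors of $K$ as in the definition of admissibility. By Lemma 4.3, $K_i$ has property $(A_{d(K_i)})$. By (2.1), $s+d(K_i)<n$.

Proposition 4.2 gives a kept cube disjoint from $V$. Its centre belongs to $\Omega_n$ but not to the closure of $V$, a contradiction. □

**Remark 4.2.** 1) Two sets have the same closure exactly when each objective $g_1(x)=|x-c|^2$, $c\in\mathbb R^n$, has the same infimum over both. So when $K$ is admissible and $s+d(K)<n$, no $(K,s)$-describable set even reproduces all these optimal values over $\Omega_n$.

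2) For an arbitrary tame proper cone, the same proofs show that $s+d(K)\ge n$ is sufficient for assertion 1), and that $s+f(K)\ge n$ is necessary. We do not know whether $s+d(K)\ge n$ is necessary for every tame proper cone.

For $h_2\equiv0$, the values of $d$ listed in Section 2 give the following.

**Corollary 4.1.** *Let $n\ge2$. Let $K$ be a finite product of proper polyhedral cones, three-dimensional exponential and power cones, Lorentz cones, and real or complex positive semidefinite cones. Every open subset of $\mathbb R^n$ has the form $\{x:h_1(x)\notin K\}$, with $h_1$ a $K$-convex mapping, if and only if at least one factor is*

- *a Lorentz cone of dimension at least $n+2$, or*
- *a real semidefinite cone of order at least $n+1$, or*
- *a complex semidefinite cone of order at least $n/2+1$.*

For instance, a nonempty closed set $A\subset\mathbb R^n$ is the set where the matrix-convex mapping

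$$h_1(x)=\begin{pmatrix}|x|^2-\operatorname{dist}(x,A)^2&x^{\mathsf T}\\ x&I_n\end{pmatrix}$$

is positive semidefinite. For $A=\mathbb R^n\setminus\Omega_n$, no finite system of real matrix-convex mappings of order at most $n$ does the same. Thus each increase of the block order strictly enlarges the family of describable sets.

For smooth domains, finite unions save exactly one parameter. We say that an open set has a $C^r$ boundary if, near each boundary point and after a rigid motion, it is the strict epigraph of a $C^r$ function.

**Corollary 4.2.** *Let $K$ be admissible and let $n\ge2$. If $s+d(K)\ge n-1$, then every bounded open subset of $\mathbb R^n$ with $C^2$ boundary is a finite union of $(K,s)$-describable sets. If $s+d(K)<n-1$, then some bounded open set with $C^\infty$ boundary is not such a union.*

*Proof.* Write $x=(\xi,x_n)\in\mathbb R^{n-1}\times\mathbb R$.

Suppose that $s+d(K)\ge n-1$, and let $U$ be bounded and open with $C^2$ boundary. Take $\Psi$ from Lemma 4.1 with $m=n-1$. Move a given boundary point to $0$, so that

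$$U\cap W=\{x\in W:\ x_n>\chi(\xi)\}$$

for an open ball $W$ about $0$ and a $C^2$ function $\chi$.

For small $\varepsilon>0$, the function $\Psi+\varepsilon\chi$ is convex near $0$. After shrinking $W$, it agrees on the projection of $W$ with a finite convex function $\eta$ on $\mathbb R^{n-1}$, namely the supremum of its tangent planes there.

Choose a finite convex function $\beta\ge0$ that vanishes on $\frac12W$ and satisfies

$$\beta(x)\ge\Psi(\xi)-\eta(\xi)+\varepsilon x_n\qquad(x\notin W).$$

A convex nondecreasing function of $|x|$ that grows fast enough will do. By Lemma 4.1, the set

$$\{x:\ \eta(\xi)-\varepsilon x_n+\beta(x)<\Psi(\xi)\}$$

is $(K,s)$-describable. It contains $U\cap\frac12W$ and is contained in $U\cap W$.

Finitely many of the balls $\frac12W$ cover the boundary of $U$. The rest of $U$ is compact, so it is covered by finitely many open balls contained in $U$. The ball of centre $c$ and radius $R$ is described by $h_1(x)=(|x-c|^2-R^2)e_0$ and $h_2\equiv0$. This proves the first assertion.

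For the second, choose a $C^\infty$ function $\delta:\mathbb R^{n-1}\to[0,1)$ with $\{\delta>0\}=\Omega_{n-1}$. Choose also a bounded open set $V$ with $C^\infty$ boundary such that

$$[0,1]^{n-1}\times(-1,0)\subset V\subset\{x_n<0\}.$$

Let $U$ be the image of $V$ under the diffeomorphism $(\xi,x_n)\mapsto(\xi,x_n+\delta(\xi))$. Then $U$ is bounded and open, has a $C^\infty$ boundary, and satisfies

$$U\cap\{x_n=0\}=\Omega_{n-1}\times\{0\}.$$

If $U$ is a finite union of $(K,s)$-describable sets, then so is $\Omega_{n-1}$, by restriction. Theorem 4.1 then gives $s+d(K)\ge n-1$. □

Finally, taking $Y=\mathbb R$ and $K=\mathbb R_+$ gives $d(K)=0$ and brings us back to problem $(\mathcal P)$.

**Corollary 4.3.** *Every open subset of $\mathbb R^n$ has the form $\{h_1-h_2<0\}$ with finite convex functions $h_1,h_2$. If each $h_2$ is required to depend on at most $n-1$ linear forms, then no finite union of such sets has the same closure as $\Omega_n$.*

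The first assertion is the classical one recalled in the Introduction. The second shows that all $n$ variables of $h_2$ are needed there, even when finite disjunctions are allowed.
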